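# Perfect discrimination of areal functional data in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves on the lattice $\mathbb Z^N$ are modelled as one of finitely many class means plus a stationary Gaussian noise, which has a spectral density and is independent of the labels. We determine exactly when every stationary label field can be classified without error, at every noise level, from the whole field of curves. For two classes, the logarithm of the spectral signal-to-noise ratio must have a divergent integral. For each stationary label field we also identify the features that can be recovered at all noise levels, and we treat periodically missing curves. The main tool is an entropy theorem for finitely valued vector fields.

*Key words and phrases.* Bayes rule, functional data, random field, perfect classification, Szegő condition, entropy.

## 1 Introduction

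In remote sensing and related applications, one curve is recorded at each site of a grid, and each site has to be assigned to a class. Younso (2020) classifies a site from the curves in a fixed vicinity, so that the rule still applies when the curve at that site is missing. Under mixing and regularity conditions, the error of the rule converges to the Bayes risk of the vicinity. This leaves open how small that risk can be made by enlarging the vicinity, that is, how much spatial dependence is worth. We study this question for curves of the form *class mean plus spatially correlated Gaussian noise*, the form used in the simulations of that paper.

For independent curves, Delaigle and Hall (2012) discovered that the Bayes risk can be zero. With two Gaussian classes, mean difference $\delta$ and common covariance $\Gamma$, this happens exactly when $\|\Gamma^{-1/2}\delta\|=\infty$, whatever the scale of the noise. Berrendero, Cuevas and Torrecilla (2018) explained the phenomenon by the mutual singularity of Gaussian measures. On a lattice, singularity no longer decides the matter. The neighbours of a site carry information about its noise, but their own labels are unknown, so infinitely many decisions interact.

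We obtain the spatial criterion. Let $F(\theta)$ be the spectral density operator of the noise. Two classes are separated without error, at every noise level and for every stationary label field independent of the noise, if and only if
$$\int \log^+\|F(\theta)^{-1/2}\delta\|\,d\theta=\infty .\tag{1.1}$$
With more classes, the same integral must diverge for every finite change of the label configuration (Theorem 3.3), and comparing classes in pairs is not enough. The criterion follows from a result for each individual label field (Theorem 3.2). There is a finite linear filter, determined by the means and the noise, whose output on the noiseless field can always be recovered. A feature of the labels can be recovered at all noise levels exactly when it has zero entropy given this output. For periodically missing curves, we deduce when the observed curves are always as useful as their true labels (Corollary 3.1).

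The closest earlier theory is that of perfect filtering, due to Furstenberg (1967) and continued by Furstenberg, Peres and Weiss (1995). It rests on disjointness, the basic case being a signal of zero entropy in i.i.d. noise. We borrow its idea of comparing two decompositions of one observation. Here, however, the labels may be i.i.d., and then signal and noise are not disjoint. Exact recovery in finite Gaussian mixtures with dependent noise, a different asymptotic problem, is studied by Li and Yang (2022).

The main new ingredient is Theorem 3.1. If the spectral density of a finitely valued vector field has a non-integrable log-determinant, then some nonzero *finite* linear filter of the field has zero entropy. The scalar case is a classical consequence of the prediction formula of Szegő and of Helson and Lowdenslager (1958); see Borichev, Sodin and Weiss (2018) for related rigidity results. In the vector case, prediction theory only gives a relation involving infinitely many sites, and the difficulty is to make it finite. The statement resembles Cantor's (1963) theorem that an integer power series of bounded characteristic is rational, but its proof uses no arithmetic.

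All results concern the Bayes risk; we give neither rates nor an algorithm. Nor do we characterize perfect classification at one fixed noise level. Section 4 shows that (1.1) is not necessary for that.

Section 2 sets up the model. Section 3 states the assumptions, lemmas and theorems. Section 4 compares the criterion with simpler candidates, and Section 5 contains the proofs.

## 2 Perfect discrimination of areal functional data

Let $\mathcal E$ be a real separable Hilbert space, such as $L^2[0,1]$, complexified when necessary. We observe
$$X_j=S_j+\sigma\varepsilon_j,\qquad S_j=m_{Y_j},\qquad j\in\mathbb Z^N.\tag{2.1}$$
Here $Y_j\in\{0,\dots,M\}$ is the label, $M\ge1$, the curves $m_0,\dots,m_M\in\mathcal E$ are the class means, and $\sigma>0$ is the noise level. After subtracting $m_0$ we may take $m_0=0$. We identify the span of the means with $\mathbb R^r$.

Let $L(\sigma)$ be the least probability of error in guessing $Y_0$ from the whole field $X$. By martingale convergence, it is the limit of the Bayes risks based on $(X_j)_{j\in\nu}$ as the finite set $\nu$ increases to $\mathbb Z^N$. It is nondecreasing in $\sigma$, since independent noise can always be added.

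A *feature* is a field $A_j=\phi((Y_{j+k})_{k\in\mathbb Z^N})$, where $\phi$ is measurable with finite range. We define $L_A(\sigma)$ like $L(\sigma)$, with $A_0$ in place of $Y_0$.

A *pattern* is a finitely supported family $d=(d_j)_{j\in\mathbb Z^N}$ of column vectors of $\mathbb R^r$. A *filter* is such a family $p$ of row vectors. We write
$$(p*S)_j=\sum_kp_kS_{j-k},\qquad \hat d(\theta)=\sum_jd_je^{-\mathrm ij\cdot\theta}.$$
Patterns and filters are vectors of Laurent polynomials, with convolution as product. We regard them as vectors over the field $\mathbb K$ of real rational functions in $N$ variables.

Integrals in $\theta$ are over the torus, with normalized Lebesgue measure. The spectral measure $\rho$ of a centered stationary field $U$ is defined by $\mathbb E\,U_jU_0^*=\int e^{\mathrm ij\cdot\theta}\rho(d\theta)$. If $\mathcal G$ is a translation invariant $\sigma$-field, then $\mathbb E[U|\mathcal G]$ and $U-\mathbb E[U|\mathcal G]$ are orthogonal stationary fields. The spectral measure of each is therefore at most $\rho$.

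For a finitely valued stationary field $A$ and an invariant $\mathcal G$, the entropy per site is
$$h(A|\mathcal G)=\inf_Q\frac{H(A_Q|\mathcal G)}{|Q|}.\tag{2.2}$$
Here $H$ is Shannon entropy and $Q$ runs over boxes. The infimum is also the limit along growing cubes. Conditioning on a field means conditioning on all its values. We use the standard addition formula (Ward and Zhang (1992))
$$h(A,B|\mathcal G)=h(A|\mathcal G)+h(B|\mathcal G,A).\tag{2.3}$$
In particular, a finitely valued stationary function of $A$ has entropy at most that of $A$.

## 3 General assumptions and main results

**Assumption 1.** The means $m_0,\dots,m_M$ are distinct.

**Assumption 2.** The field $\varepsilon$ is centered, stationary and Gaussian. It has a spectral density $F(\theta)$, a positive operator on $\mathcal E$ with $\int\operatorname{tr}F<\infty$.

**Assumption 3.** The label field $Y$ is stationary and independent of $\varepsilon$.

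**Remark 3.1.** No mixing rate is required, and $Y$ need not be ergodic. The operators $F(\theta)$ need not be injective or commute with each other.

For a positive operator $F$, put
$$\|v\|_F^2=\inf\{c\ge0: vv^*\le cF\}.$$
This equals $\|F^{-1/2}v\|^2$ on the range of $F^{1/2}$ and is infinite elsewhere. We call a pattern $d$ *masked* if
$$\int\log^+\|\hat d(\theta)\|_{F(\theta)}\,d\theta<\infty .$$

We need five lemmas. The first shows that masking is a local linear condition.

**Lemma 3.1.** *There is a matrix $P$, whose finitely many rows are filters, such that a pattern $d$ is masked if and only if $P*d=0$.*

We fix such a $P$ and set
$$W=P*S .$$
The field $W$ is a feature, and each $W_j$ depends on finitely many labels.

**Lemma 3.2.** *Let $D$ be a finitely valued stationary field in $\mathbb R^r$, and let $\mathcal G$ be invariant. The filters $p$ with $h(p*D|\mathcal G)=0$ are exactly the filters in some subspace of $\mathbb K^r$. There is $\eta>0$ such that $h(p*D|\mathcal G)\ge\eta$ for every other filter.*

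**Lemma 3.3.** *Let $(\xi_k)_{k\in\mathbb Z}$ be a centered stationary sequence in $\mathbb C^r$ with spectral density $\gamma$. Let $m\ge1$ and $n=4rm$. Denote by $\Sigma(\gamma)$ the error covariance of the best linear prediction of $(\xi_m,\dots,\xi_{n-1})$ from $(\xi_k)_{k<0}$. Then*
$$\log\det\Sigma(\gamma)\le C_{r,m}+rn\log\Big(1+\int\operatorname{tr}\gamma\Big)+rm\int\log\det\gamma .$$

The next two lemmas are forms of known facts: relative disjointness from zero entropy (see Glasner, Thouvenot and Weiss (2000)) and Szegő's limit theorem. We include short proofs.

**Lemma 3.4.** *Let Assumptions 2 and 3 hold. Let $B$ be a finitely valued field, jointly stationary with $(Y,\varepsilon)$, such that $h(B|Y)=0$. Then $\varepsilon$ is independent of $(Y,B)$.*

**Lemma 3.5.** *Let $Z$ be a centered, square integrable stationary field in $\mathbb R^k$. Suppose that the absolutely continuous part of its spectral measure has density $\gamma\ge\tau^2I$, with $\tau>0$. Then, along growing cubes,*
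$$|Q|^{-1}\log\det\operatorname{Cov}(Z_Q)\longrightarrow\int\log\det\gamma .$$

Our first theorem does not involve the noise.

**Theorem 3.1 (Entropy and determinants).** *Let $D$ be a stationary field on $\mathbb Z^N$ with finitely many values in $\mathbb R^r$, and let $\mathcal G$ be invariant. Suppose that $D-\mathbb E[D|\mathcal G]$ has a spectral density $g$. If $h(p*D|\mathcal G)>0$ for every nonzero filter $p$, then $\int\log\det g>-\infty$.*

For $K\ge2$, write $\Phi_K(t)=-t\log t-(1-t)\log(1-t)+t\log(K-1)$.

**Theorem 3.2 (Recoverable features).** *Let Assumptions 1–3 hold, and let $A$ be a feature with at most $K$ values. Then*
$$L_A(\sigma)=0\ \text{ for all }\sigma>0\quad\Longleftrightarrow\quad h(A|W)=0 .$$
*Moreover, there is a function $\lambda\ge0$, depending on neither $A$ nor $\sigma$, such that $\int\log(1+\lambda)<\infty$ and*
$$\Phi_K(L_A(\sigma))\ge h(A|W)-\frac r2\int\log\Big(1+\frac{\lambda(\theta)}{\sigma^2}\Big)d\theta .\tag{3.1}$$

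Taking $A=Y$ answers our question for each label field. The criterion valid for all label fields involves no entropy.

**Theorem 3.3 (Perfect discrimination).** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *$L(\sigma)=0$ for every $\sigma>0$ and every label field satisfying Assumption 3.*

(b) *$L(\sigma)=0$ for every $\sigma>0$, for some i.i.d. label field that satisfies Assumption 3 and gives positive probability to each class.*

(c) *Whenever two distinct label configurations $y,y'$ differ at finitely many sites,*
$$\int\log^+\Big\|\sum_j(m_{y_j}-m_{y'_j})e^{-\mathrm ij\cdot\theta}\Big\|_{F(\theta)}d\theta=\infty .$$

*For two classes, (c) is condition (1.1) with $\delta=m_1-m_0$. If (1.1) fails and the two labels are i.i.d. and equally likely, then $L(\sigma)\to1/2$ as $\sigma\to\infty$.*

Finally, suppose that the curves are missing on a set $\mathcal M\ne\mathbb Z^N$ that contains $0$ and is invariant under $n\mathbb Z^N$ for some $n$. The simulations of Younso (2020) use a finite part of $\mathcal M=4\mathbb Z^2$. Let $O=\{0,\dots,n-1\}^N\setminus\mathcal M$. The blocks $(X_{nj+k})_{k\in O}$ follow a model of the form (2.1) in $\mathcal E^O$, with labels $(Y_{nj+k})_{k\in O}$. This *block model* inherits Assumptions 1–3.

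**Corollary 3.1 (Missing curves).** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *For every $\sigma>0$ and every label field satisfying Assumption 3, the Bayes risk for $Y_0$ given the curves outside $\mathcal M$ equals the Bayes risk given the true labels outside $\mathcal M$.*

(b) *The block model satisfies condition (c) of Theorem 3.3.*

## 4 Examples

We take $N=1$. The letters $\xi,\xi^k$ denote independent standard Gaussian white noises.

**Comparison with a fixed vicinity**

Let $\mathcal E=\ell^2$ and take two classes with $\delta=(2^{-k}/k)_{k\ge1}$. Let the $k$th coordinate of $\varepsilon_j$ be
$$2^{-k}\big(\xi^k_{j+1}-2\cos(\log k)\,\xi^k_j+\xi^k_{j-1}\big).$$
This noise is $2$-dependent, and
$$\|\delta\|^2_{F(\theta)}=\sum_k\frac1{4k^2(\cos\theta-\cos\log k)^2}.$$
For each $\theta$ there are infinitely many $k$ for which $\log k$ is within $1/k$ of $\theta$ modulo $2\pi$. The series therefore diverges, and $L(\sigma)=0$ for all $\sigma$.

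Now fix a finite set $\nu$. The covariance matrices of $(\xi_{j+1}-2c\xi_j+\xi_{j-1})_{j\in\nu}$ are uniformly positive definite for $c\in[-1,1]$. Since $\sum k^{-2}<\infty$, the Cameron–Martin theorem shows that the laws of $(X_j)_{j\in\nu}$ given the labels are all equivalent. If both classes occur, every finite vicinity has positive Bayes risk, although these risks tend to zero.

**Comparison with mutual singularity**

Let $\mathcal E=\mathbb R$, $m_0=0$, $m_1=1$ and $F(\theta)=(\cos\theta-\cos1)^2$. The number $e^{\mathrm i}$ is transcendental, so $\int|\hat d|^2/F=\infty$ for every nonzero integer pattern $d$. Hence any two distinct configurations differing at finitely many sites give mutually singular laws for $X$. Nevertheless (1.1) fails, and $L(\sigma)\to1/2$ for fair i.i.d. labels.

**Comparison with pairwise discrimination**

Let $\mathcal E=\mathbb R^2$, with means $(0,0)$, $(1,0)$, $(0,1)$ and noise $\varepsilon_j=(\xi_j,\xi_{j-1})$. Then $F=vv^*$, where $v(\theta)=(1,e^{-\mathrm i\theta})$. A fixed nonzero vector lies in the range of $F(\theta)$ only on a null set, so each of the three two-class problems satisfies (1.1). But the pattern $d_0=(1,0)$, $d_1=(0,1)$ has $\hat d=v$ and is masked. The three-class problem violates (c).

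**Comparison with a fixed noise level**

We construct a two-class model, with fair i.i.d. labels, in which (1.1) fails but $L(1)=0$. Its Bayes risk is zero for $\sigma\le1$ and tends to $1/2$ as $\sigma\to\infty$.

For $0<v<1$ there is a finitely supported, real, symmetric sequence $a$ with $a_0=1$ and
$$\max_{l\ne0}a_l^2\le v^{3/4},\qquad\sum_la_l^2\le2v^{-1/4},\qquad\int\log(1+\hat a^2/v)\le2v^{1/4}\log(1+v^{-3/2}).\tag{4.1}$$
To see this, let $B_t$ be the set of $\theta\in[-\pi,\pi]$ for which the fractional part of $t\theta^2$ is below $v^{1/4}$. Bound the periodic indicator above and below by trigonometric polynomials, and apply van der Corput's second derivative estimate. As $t\to\infty$, the measure $|B_t|$ tends to $v^{1/4}$ and the other Fourier coefficients of $\mathbb 1_{B_t}$ tend to zero uniformly. For large $t$, a long partial Fourier sum of $\mathbb 1_{B_t}/|B_t|$ gives (4.1).

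Put $v_k=10^{-7}2^{-k}$ and $Z^0=Y+\sqrt{v_0}\,\xi^0$. Thresholding $Z^0$ at $1/2$ has error at most $v_0$. Suppose that $\hat Y$ is a translation invariant local rule based on $Z^0,\dots,Z^k$, with error at most $v=v_k$. The error field $E=Y-\hat Y$ is finitely dependent; choose $n_k$ larger than its range of dependence. With $a=a^{(k)}$ as in (4.1), define
$$Z^{k+1}_j=\sum_la_lY_{j+ln_k}+\sqrt v\,\xi_j^{k+1}.$$
Subtracting $\sum_{l\ne0}a_l(\hat Y_{j+ln_k}+\mathbb EE_0)$ leaves
$$Y_j+\sum_{l\ne0}a_l(E_{j+ln_k}-\mathbb EE_0)+\sqrt v\,\xi_j^{k+1}.$$
The terms added to $Y_j$ are independent and centered. Their sum has variance at most $3v^{3/4}$ and fourth moment at most $27v^{3/2}+8v^{3/2}$. Thresholding therefore has error at most $560v^{3/2}\le v_{k+1}$, and the construction continues.

Now let $q_0=1/v_0$ and $q_{k+1}(\theta)=2^{-k}+\hat a^{(k)}(n_k\theta)^2/v_k$. In $\ell^2$, take $\delta=(2^{-k})_{k\ge0}$ and independent noise coordinates with spectral densities $4^{-k}/q_k$. At $\sigma=1$, each $Z^k$ can be simulated from the $k$th coordinate of $X$ by filtering and adding independent Gaussian noise. Thus $L(1)=0$. On the other hand, $\|\delta\|_F^2=\sum_kq_k$, and (4.1) gives
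$$\int\log\Big(1+\sum_kq_k\Big)\le\sum_k\int\log(1+q_k)<\infty .$$

## 5 Proofs

We repeatedly use the fact that $\log|\hat q|$ is integrable for every nonzero trigonometric polynomial $\hat q$. In particular, the rank of a polynomial matrix at almost every $\theta$ equals its rank over $\mathbb K$.

**Proof of Lemma 3.1.** Sums of masked patterns are masked, by the triangle inequality. If $q$ is a nonzero scalar Laurent polynomial, then $q*d$ is masked if and only if $d$ is. The masked patterns are therefore exactly the patterns in a subspace of $\mathbb K^r$. Take as rows of $P$ a basis of its annihilator, with denominators cleared. If the annihilator is trivial, take $P=0$. □

**Proof of Lemma 3.2.** Let $B$ be a finitely valued stationary scalar field and $q$ a nonzero scalar Laurent polynomial. Solving recursively in lexicographic order, we can compute $B$ on a cube $Q$ from $q*B$ and the values of $B$ in a layer of fixed width around $Q$. That layer has $o(|Q|)$ sites. Hence $h(B|q*B)=0$, and (2.3) gives $h(q*B|\mathcal G)=h(B|\mathcal G)$.

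Write $h(p)=h(p*D|\mathcal G)$. If a filter $p$ lies in the $\mathbb K$-span of filters $p_1,\dots,p_k$, then $q*p=\sum_i q_i*p_i$ for Laurent polynomials $q\ne0$ and $q_i$. Consequently
$$h(p)\le h(p_1)+\dots+h(p_k).\tag{5.1}$$
This proves the first assertion.

Let $J_\eta$ be the $\mathbb K$-span of the filters with $h(p)<\eta$. These subspaces decrease as $\eta\downarrow0$, so they equal one subspace $J$ for all small $\eta$. By (5.1), a filter in $J$ has $h(p)\le r\eta$ for all small $\eta$, and so $h(p)=0$. Thus, for small $\eta$, the inequality $h(p)<\eta$ forces $h(p)=0$. □

**Proof of Lemma 3.3.** Constants depend only on $r$ and $m$. Suppose first that $\int\operatorname{tr}\gamma\le1$ and that $a=\exp(\frac12\int\log\det\gamma)$ is positive. By the factorization theorem of Wiener and Masani (1957),
$$\xi_k=\sum_{l\ge0}\Psi_lw_{k-l},$$
where $w$ is an orthonormal white noise with the same linear past as $\xi$. Moreover, $\Psi(z)=\sum_l\Psi_lz^l$ is invertible in the open unit disc, and $|\det\Psi(0)|=a$.

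Since $\sum_l\|\Psi_l\|^2\le1$, we have $\|\Psi(z)\|\le2$ for $|z|\le1/2$. On that disc, $\log(2^r/|\det\Psi|)$ is nonnegative and harmonic. Harnack's inequality gives $|\det\Psi(z)|\ge4^{-r}a^3$ for $|z|\le1/4$, and hence $\|\Psi(z)^{-1}\|\le8^ra^{-3}$ there. By Cauchy's estimate, the first $n$ Taylor coefficients of $\Psi^{-1}$ have norm at most $Ca^{-3}$.

The error covariance for predicting $(\xi_0,\dots,\xi_{n-1})$ is $\Sigma_n=TT^*$, where $T=(\Psi_{k-l})_{0\le l\le k<n}$ is block triangular. The inverse of $T$ is formed in the same way from the coefficients of $\Psi^{-1}$. Therefore
$$\det\Sigma_n=a^{2n},\qquad\|\Sigma_n^{-1}\|\le Ca^{-6}.$$
The matrix $\Sigma(\gamma)$ is obtained from $\Sigma_n$ by deleting the first $rm$ rows and columns. Jacobi's identity for complementary minors yields
$$\det\Sigma(\gamma)\le a^{2n}(Ca^{-6})^{rm}=C'a^{2rm}.$$

In general, apply this to $(\gamma+\tau I)/t$, where $t=1+\int\operatorname{tr}\gamma$ and $0<\tau<1/r$. The map $\Sigma$ is monotone and homogeneous of degree one. Letting $\tau\downarrow0$ proves the lemma. □

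**Proof of Lemma 3.4.** Let $\beta_0\in[-1,1]$ be a function of finitely many values of $(Y,B)$. Let $\zeta_0$ be a vector of finitely many variables $\langle u,\varepsilon_j\rangle$, and let $\psi$ be $1$-Lipschitz. It suffices to show that $\operatorname{cov}(\beta_0,\psi(\zeta_0))=0$. Denote translates by $\beta_j$ and $\zeta_j$. Note that $h(\beta|Y)=0$.

The Gaussian field $\zeta$ has a spectral density. Remove the frequencies at which its trace exceeds $c$. The resulting field is Gaussian, is a stationary function of $\varepsilon$, and tends to $\zeta$ in $L^2$ as $c\to\infty$. We may thus assume that $\operatorname{Cov}(\zeta_Q)\le cI$ for all $Q$.

For a deterministic $b\in[-1,1]^Q$, put $R(b)=\sum_{j\in Q}b_j(\psi(\zeta_j)-\mathbb E\psi(\zeta_j))$. Gaussian concentration gives $\mathbb Ee^{tR(b)}\le e^{ct^2|Q|/2}$ for all real $t$. We now use the argument behind the selection bias bound of Russo and Zou (2016). Let $\pi(b)=\mathbb P(\beta_Q=b|Y)$. Since $\zeta$ is independent of $Y$,
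$$\mathbb E\big[\pi(\beta_Q)e^{tR(\beta_Q)}\big]\le\mathbb E\sum_b\pi(b)e^{tR(b)}\le e^{ct^2|Q|/2}.$$
Jensen's inequality gives $t\,\mathbb ER(\beta_Q)\le H(\beta_Q|Y)+ct^2|Q|/2$. Divide by $|Q|$ and let $Q$ grow. We obtain $t\operatorname{cov}(\beta_0,\psi(\zeta_0))\le ct^2/2$ for every real $t$, so the covariance is zero. □

**Proof of Lemma 3.5.** Let $Q=\{0,\dots,n-1\}^N$, and let $\rho_n$ be the corresponding Fejér mean of the spectral measure. For each $\theta$, the normalized exponentials with frequencies $\theta+2\pi l/n$, $l\in Q$, form an orthonormal basis of $\mathbb C^Q$. In this basis the diagonal blocks of $\operatorname{Cov}(Z_Q)$ are $\rho_n(\theta+2\pi l/n)$. Fischer's determinant inequality, integrated over $\theta$, gives
$$|Q|^{-1}\log\det\operatorname{Cov}(Z_Q)\le\int\log\det\rho_n .$$
We have $\rho_n\to\gamma$ in measure. Also $\rho_n\ge\tau^2I$ and $\int\operatorname{tr}\rho_n$ is constant, so $\log\det\rho_n$ is uniformly integrable. The right side therefore tends to $\int\log\det\gamma$.

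Conversely, $\operatorname{Cov}(Z_Q)$ dominates the block Toeplitz matrix of $\gamma$. For a unit eigenvector $u$ of that matrix, the eigenvalue is $\int\hat u^*\gamma\hat u$. By Jensen's inequality, its logarithm is at least $\int\hat u^*(\log\gamma)\hat u$. Summing over an orthonormal eigenbasis gives the lower bound $|Q|\int\log\det\gamma$. □

**Proof of Theorem 3.1.** We use induction on $N$, for all $r$ and $\mathcal G$ at once. Put $U=D-\mathbb E[D|\mathcal G]$.

For $N=0$, a field is a single random vector, $h$ is conditional entropy, and $g=\operatorname{Cov}(U)$. If $\det g=0$, then $pU=0$ for a nonzero real row $p$. So $pD$ is $\mathcal G$-measurable, contrary to the hypothesis.

Let $N\ge1$. By Lemma 3.2, there is $\eta>0$ with $h(p*D|\mathcal G)\ge\eta$ for all $p\ne0$. For a field $B$, let $B^k=(B_{(j,k)})_{j\in\mathbb Z^{N-1}}$ be its $k$th layer. Write $h'$ for entropy with respect to translations in $\mathbb Z^{N-1}$. Let $\mathcal F$ be generated by $\mathcal G$ and the layers $D^k$, $k<0$. It is invariant under those translations.

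*Step 1: a thick slab shares little entropy with its past.* Let $c_k=h'(D^0|\mathcal G,D^{-1},\dots,D^{-k})$. Martingale convergence and an exchange of infima in (2.2) show that $c_k\downarrow c_\infty=h'(D^0|\mathcal F)$. For the slab $\Delta=(D^0,\dots,D^{n-1})$, formula (2.3) gives
$$e_n:=h'(\Delta|\mathcal G)-h'(\Delta|\mathcal F)=\sum_{k=0}^{n-1}(c_k-c_\infty)=o(n).$$
Let $V$ be a finitely valued stationary function of $\Delta$, indexed by $\mathbb Z^{N-1}$, with $h'(V|\mathcal F)=0$. Then
$$h'(\Delta|\mathcal F)=h'(\Delta|\mathcal F,V)\le h'(\Delta|\mathcal G,V)=h'(\Delta|\mathcal G)-h'(V|\mathcal G).$$
Hence
$$h'(V|\mathcal G)\le e_n.\tag{5.2}$$

*Step 2: the far part of the slab satisfies the entropy hypothesis.* Choose $m$ so large that $e_n<\eta m$ for $n=4rm$. Put $\tilde D=(D^m,\dots,D^{n-1})$, a field on $\mathbb Z^{N-1}$ with values in $\mathbb R^{r(n-m)}$.

Suppose that $h'(u*\tilde D|\mathcal F)=0$ for a nonzero filter $u$ on $\mathbb Z^{N-1}$. We can write $u*\tilde D=B^0$, where $B=p*D$ for a nonzero filter $p$ on $\mathbb Z^N$. For $0\le l<m$, the layer $B^{-l}$ involves only $D^{m-l},\dots,D^{n-1-l}$, so it is a function of $\Delta$. By stationarity, it has zero entropy given $\mathcal G$ and $(D^k)_{k<-l}$, and therefore also given $\mathcal F$. Applying (2.2) and (5.2) to $V=(B^{-m+1},\dots,B^0)$, we find
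$$\eta m\le m\,h(B|\mathcal G)\le h'(V|\mathcal G)\le e_n<\eta m,$$
a contradiction.

The field $\tilde U=\tilde D-\mathbb E[\tilde D|\mathcal F]$ has spectral measure at most that of $(U^m,\dots,U^{n-1})$. It thus has a density $G(\theta')$ on the $(N-1)$-dimensional torus. The induction hypothesis gives
$$\int\log\det G(\theta')\,d\theta'>-\infty.\tag{5.3}$$

*Step 3: comparison with linear prediction.* For finitely many complex matrices $C_k$, $k<0$, consider the field
$$E=(U^m,\dots,U^{n-1})-\sum_{k<0}C_kU^k .$$
Since $E-\mathbb E[E|\mathcal F]=\tilde U$, the spectral density of $E$ is at least $G$. At $\theta'$, that density is the covariance of the same linear combination for a stationary sequence with spectral density $g(\theta',\cdot)$. Let the matrices run through a countable dense family and approximate the best predictor. We obtain
$$G(\theta')\le\Sigma(g(\theta',\cdot))\quad\text{for almost every }\theta'.$$
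Apply Lemma 3.3 and integrate over $\theta'$. The trace term is integrable, so (5.3) gives $\int\log\det g>-\infty$. □

**Proof of Theorem 3.2.** Fix $\sigma$. Let $(Y,\varepsilon)$ and $(Y',\varepsilon')$ be conditionally independent copies given $X$. They are jointly stationary. We mark by primes the fields built from $Y'$. Then
$$D:=S-S'=\sigma(\varepsilon'-\varepsilon).$$
The spectral measures of $\varepsilon'-\varepsilon$ and $\varepsilon'+\varepsilon$ add up to $4F\,d\theta$. Thus $D$ is finitely valued and has a spectral density at most $4\sigma^2F$.

*Step 1: $h(W-W')=0$.* By Lemma 3.2, the filters with $h(p*D)=0$ are those in a subspace $J$ of $\mathbb K^r$. Since $W-W'=P*D$, it suffices to show that the rows of $P$ lie in $J$. We may assume that $u=\dim J<r$.

Let the filters $p_1,\dots,p_u$ be a basis of $J$. Complete it to a basis of $\mathbb K^r$ by coordinate vectors, indexed by a set $I$ of size $r-u$. Let $\mathcal G$ be generated by the fields $p_i*D$. These have zero entropy, so $h(p*D|\mathcal G)=h(p*D)>0$ for $p\notin J$.

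The field $U=D-\mathbb E[D|\mathcal G]$ has a spectral density $g\le4\sigma^2F$. Theorem 3.1, applied to the coordinates in $I$, shows that the principal submatrix $g_{II}$ has an integrable log-determinant. Its trace is integrable, so its least eigenvalue $\kappa(\theta)$ satisfies $\int\log^+(1/\kappa)<\infty$.

Since $p_i*U=0$, the range of $g(\theta)$ lies in the common kernel of the $\hat p_i(\theta)$. Almost everywhere, that kernel has dimension $r-u$, while $g$ has rank at least $r-u$. The two spaces therefore coincide. By interlacing, the nonzero eigenvalues of $g$ are at least $\kappa$. Thus any pattern $d$ with $p_i*d=0$ for all $i$ satisfies
$$\|\hat d\|_F^2\le4\sigma^2\|\hat d\|_g^2\le4\sigma^2\|\hat d\|^2/\kappa .$$
Such a pattern is masked, so $P*d=0$. These patterns span the annihilator of $J$, and hence the rows of $P$ lie in $J$.

*Step 2: if $h(A|W)=0$, then $A$ is a function of $X$.* Since $W$ is a function of $Y$, Step 1 gives
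$$h(A'|Y)\le h(W'|Y)+h(A'|W')=0 .$$
By Lemma 3.4, $\varepsilon$ is independent of $(Y,A')$. Symmetrically, $\varepsilon'$ is independent of $(Y',A)$. Let $b$ be a bounded function of $(A,A')$, and let $\ell(x)=\sum_j\langle v_j,x_j\rangle$ be a finite sum. Computing $\mathbb E[be^{\mathrm i\ell(X)}]$ from the two decompositions of $X$ gives
$$\mathbb E[be^{\mathrm i\ell(S)}]\,\mathbb Ee^{\mathrm i\sigma\ell(\varepsilon)}=\mathbb E[be^{\mathrm i\ell(S')}]\,\mathbb Ee^{\mathrm i\sigma\ell(\varepsilon)} .$$
The Gaussian factor is nonzero. Hence $(S,A,A')$ and $(S',A,A')$ have the same law.

By Assumption 1, there is a measurable map $f$ with $A=f(S)$ and $A'=f(S')$. Equality of the laws gives $A=f(S')=A'$ almost surely. Two conditionally independent copies can coincide only if they are functions of the conditioning variable. Thus $L_A(\sigma)=0$.

*Step 3: construction of $\lambda$.* Now let $U=S-\mathbb E[S|W]$, and let $g$ be the density of the absolutely continuous part of its spectral measure. We have $P*U=0$, so the range of $g(\theta)$ lies in $\ker\hat P(\theta)$.

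Let the masked patterns $d_1,\dots,d_s$ be a basis of the kernel of $P$ over $\mathbb K$. If $s=0$, then $g=0$ and we take $\lambda=0$. Otherwise, $\hat d_1(\theta),\dots,\hat d_s(\theta)$ form a basis of $\ker\hat P(\theta)$ almost everywhere. Their Gram matrix is bounded, and its determinant is a nonzero trigonometric polynomial. Its least eigenvalue $\mu(\theta)$ therefore has an integrable logarithm. We obtain
$$g\le\frac{\operatorname{tr}g}{\mu}\sum_i\hat d_i\hat d_i^*\le\lambda F,\qquad\lambda=\frac{\operatorname{tr}g}{\mu}\sum_i\|\hat d_i\|_F^2,$$
and $\int\log(1+\lambda)<\infty$. The next step uses only $g\le\lambda F$.

*Step 4: the lower bound.* Put $Z_j=\Pi X_j+\tau\xi_j$. Here $\Pi$ is an orthogonal projection of finite rank whose range contains the means, $\tau>0$, and $\xi$ is an independent standard Gaussian white noise in that range.

For suitable $\Pi$ and $\tau$, there is a rule for $A_0$, based on finitely many $Z_j$, whose error $L'$ is arbitrarily close to $L_A(\sigma)$. Indeed, martingale convergence first reduces the data to finitely many $\Pi X_j$. Randomized rules that depend continuously on these data are dense in $L^1$, and their errors are continuous at $\tau=0$. Finally, the Bayes rule for the resulting data does at least as well as any randomized rule.

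Apply this rule at each site of a cube $Q$. It uses data in a larger cube $Q^+$, with $|Q^+|/|Q|\to1$. Fano's inequality and data processing give
$$H(A_Q|W)\le|Q|\,\Phi_K(L')+I(Y;Z_{Q^+}|W),$$
where $I$ denotes mutual information.

The noise $\zeta=\sigma\Pi\varepsilon+\tau\xi$ is independent of $Y$ and has spectral density $F_\tau=\sigma^2\Pi F\Pi+\tau^2I$. Also $Z-\mathbb E[Z|W]=U+\zeta$. Gaussian laws maximize differential entropy for a given covariance, so
$$I(Y;Z_{Q^+}|W)\le\tfrac12\log\det\operatorname{Cov}\big((U+\zeta)_{Q^+}\big)-\tfrac12\log\det\operatorname{Cov}(\zeta_{Q^+}).$$
By Lemma 3.5, the right side divided by $|Q|$ tends to
$$\frac12\int\log\det\big(I+F_\tau^{-1/2}gF_\tau^{-1/2}\big)\le\frac r2\int\log(1+\lambda/\sigma^2).$$
The inequality holds because $g$ has rank at most $r$ and $g\le\lambda\sigma^{-2}F_\tau$. Letting $L'\to L_A(\sigma)$ proves (3.1).

By dominated convergence, the integral in (3.1) tends to zero as $\sigma\to\infty$. If $h(A|W)>0$, it follows that $L_A(\sigma)>0$ for all large $\sigma$. □

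**Proof of Theorem 3.3.** Clearly (a) implies (b).

Assume (c). Let $P$ be supported in $[-b,b]^N$, and write $Q^t$ for the cube $Q$ enlarged by $t$ in every direction. Suppose that configurations $y,y'$ produce the same $W$ and agree on $Q^{2b}\setminus Q$. Consider the pattern $d=(m_y-m_{y'})\mathbb 1_Q$. On $Q^b$ we have $P*d=P*(m_y-m_{y'})=0$, and outside $Q^b$ we have $P*d=0$ trivially. Thus $d$ is masked, and (c) forces $y=y'$ on $Q$. Consequently
$$H(Y_Q|W)\le|Q^{2b}\setminus Q|\log(M+1)=o(|Q|).$$
So $h(Y|W)=0$, and Theorem 3.2 gives (a).

Suppose that (c) fails for configurations $y,y'$ that differ only inside a cube $C$. Tile $\mathbb Z^N$ by translates of $C$. Let $Y^\circ$ record the labels in each tile, except that the two blocks $y_C$ and $y'_C$ are merged into one symbol. Exchanging these blocks in a tile changes $S$ by a masked pattern and leaves $W$ unchanged. Since $P$ has finite support, $W$ is a function of $Y^\circ$.

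For i.i.d. labels with positive class probabilities, the tiles are conditionally independent given $Y^\circ$, and each has the same positive conditional entropy. Hence $h(Y|W)>0$. By Theorem 3.2, every such label field has $L(\sigma)>0$ for large $\sigma$, so (b) fails.

For two classes, every nonzero pattern has $\hat d=\hat q\,\delta$ with $\hat q$ a nonzero trigonometric polynomial. Thus (c) is (1.1). If (1.1) fails, all patterns are masked and $W=0$. For fair i.i.d. labels, Step 4 above applies with $g=\delta\delta^*/4$ and $\lambda=\|\delta\|_F^2/4$. It gives
$$\Phi_2(L(\sigma))\ge\log2-\frac12\int\log\Big(1+\frac{\|\delta\|^2_{F(\theta)}}{4\sigma^2}\Big)d\theta .$$
Therefore $L(\sigma)\to1/2$. □

**Proof of Corollary 3.1.** Given the labels outside $\mathcal M$, the curves outside $\mathcal M$ are independent of $Y_0$. The risk given the curves is thus always at least the risk given the labels. Under (b), Theorem 3.3 shows that those curves determine those labels, so the two risks are equal.

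Suppose that (b) fails. For each nonzero $k\in\{0,\dots,n-1\}^N$, choose a probability vector $\pi_k$ on the classes with distinct positive entries, no two of these vectors being permutations of each other. Off $n\mathbb Z^N$, take independent labels, with law $\pi_k$ on $k+n\mathbb Z^N$. The block labels are then i.i.d. with full support. By Theorem 3.3, there are $\sigma>0$ and $k\in O$ such that $Y_k$ is not a function of the observed curves.

Complete the field by setting $Y_{nj}=Y_{nj+k}+1$ modulo $M+1$. The risk for $Y_0$ is now zero given the labels outside $\mathcal M$, and positive given the curves.

To obtain a stationary field, translate this one by an independent uniform element of $\{0,\dots,n-1\}^N$. The $n^N$ cosets have different marginal laws, so the label frequencies on one observed coset determine the translation. The risk given the labels is therefore the average of the corresponding risks over all translations. The risk given the curves is at least the average of its counterparts. Each term of the second average is at least the matching term of the first, and one is strictly larger. Hence (a) fails. □
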